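# Effective Perceived Information as the Rate of Key Recovery

Claude

*Autonomous unpublished manuscript*

### Sharp Success-Rate Bounds from S-box Nonlinearity

**Abstract.** Effective perceived information (EPI) was introduced to predict the success rate (SR) of a profiled side-channel attack from the validation loss of its model, together with a conjectured lower bound on the number of traces. We prove that, under explicit conditions, EPI determines this number from both sides. For an $n$-bit S-box and a model with an EPI of $J$ bits, the attack needs $(1+o(1))\,n/J$ traces as $n\to\infty$. Once $mJ$ exceeds a constant, the binary logarithm of the key rank after $m$ traces is typically $\max(n-mJ,0)+o(n)$. This holds for the AES-type inversion S-box and for almost all S-boxes, uniformly in the noise level. We assume variance and norm bounds on the calibrated logits, and a bound on the device's leakage that excludes ghost peaks. The model need not be close to the true distribution. For the inversion S-box, the lower bound on the number of traces does not need the leakage bound.

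We also determine the correct form of the conjecture at a fixed key size, in the high-noise limit and for logits of bounded kurtosis. The SR is at most that of a Gaussian simplex code with $1+1/\lambda$ codewords, where $\lambda$ is the linear potential of the model composed with the S-box. The bound is tight for every power-of-two number of codewords. In this limit, the conjectured bound for 90% success on an AES key byte holds whenever $\lambda\le1/15$, and it can fail by a factor above five otherwise.

**Keywords:** Side-channel analysis · Perceived information · Success rate · Key rank · Nonlinearity · Brascamp–Lieb inequality

## 1 Introduction

### 1.1 Background

**Evaluation of profiled attacks.** A profiled side-channel attack ranks key candidates using a trained model, often a neural network. Training minimizes a per-trace loss, whereas an evaluator needs the number of traces that reveals the key. Standard learning metrics can be poor guides to this number [PHJ+19].

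**Perceived information.** De Chérisey et al. bounded the SR of every attack by mutual information [dCGRP19]. Perceived information (PI) is a model-dependent lower bound on mutual information [RSV+11, BHM+19, MDP20]. Ito, Ueno, and Homma observed that changing the softmax temperature changes the PI without changing the attack [IUH22]. They defined EPI as the PI at the best temperature, and conjectured that it can replace mutual information in the bound of [dCGRP19]. Their experiments suggested more: the number of traces was roughly proportional to the reciprocal of EPI.

The same authors later proved an SR bound in terms of latent perceived information (LPI), the mutual information between the secret value and the network's features [IUH25]. This bound is one-sided, and it also counts information that the model uses incorrectly.

**Mismatched decoding.** EPI equals the generalized mutual information for uniform inputs [KS93]. That quantity is the exact decoding threshold for a codebook with independent random entries, and second-order refinements are known [SGSM20, SMG14]. These results do not apply directly to key recovery. Here the codeword of a key $k$ is $(S(k\oplus T_j))_j$ for a single S-box $S$, so one codeword determines all the others.

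**Other related work.** Gaussian approximations express the SR through the full mean vector and covariance matrix of the key scores [Riv08, FLD12]. Prouff showed that resistance to linear cryptanalysis conflicts with resistance to differential power analysis [Pro05]. In our results, nonlinearity is what makes a single number a valid predictor of the attack.

### 1.2 Our contribution

Let $J$ be the EPI in nats and $N=2^n$ the number of keys.

1. **A sharp SR–EPI inequality (Theorem 1).** For fixed $n$, high noise, and logits of bounded kurtosis, the SR is at most an explicit function of $mJ$ and one spectral parameter $\lambda$ of the model. The conjectured inequality follows with $N$ replaced by $\lfloor1+1/\lambda\rfloor$. Proposition 1 gives matching examples.

2. **A lower bound at every noise level (Theorem 2).** Under variance bounds, and for calibrated logits of moderate spectral norm, reliable recovery needs at least $(\ln(1/\mathrm{LP}(S))-o(n))/J$ traces. Here $\mathrm{LP}(S)$ is the maximum linear potential from linear cryptanalysis. No particular form of leakage is assumed.

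3. **The exact rate (Theorem 3).** For the inversion S-box and for random S-boxes, under variance, norm, and leakage bounds, the number of traces is $(1+o(1))\ln N/J$. The logarithm of the key rank decreases with slope $J$, up to an additive $o(n)$.

Theorem 3 is our main result. Within its hypotheses, it proves the proportionality observed in [IUH22] and identifies the constant. Section 5 gives an example where EPI is asymptotically exact while the mutual-information and LPI bounds are too small by a factor of order $n$.

Theorems 2 and 3 are informative for large $n$, and we do not claim useful constants at $n=8$. Theorem 1 applies at $n=8$, but its noise threshold is not explicit.

### 1.3 Paper organization

Section 2 fixes the setting. Section 3 treats fixed key sizes at high noise, and Section 4 treats all noise levels. Section 5 discusses consequences for evaluation, and Section 6 concludes. Two longer proofs are in the appendices.

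## 2 Preliminaries

### 2.1 Notation

Information is measured in nats unless bits are specified. We write $\operatorname{avg}$ for a uniform average, over $\mathbb F_2^n$ by default. Let $\chi_u(y)=(-1)^{u\cdot y}$ and $x_+=\max(x,0)$. The standard normal density and distribution function are $\phi$ and $\Phi$. The standard Gaussian measure in any dimension is $\gamma$, and $\mathrm{KL}$ denotes relative entropy.

### 2.2 Attack model and metrics

An *S-box* is a permutation $S$ of $\mathbb F_2^n$. For a key $k^*$ and a uniform plaintext $T$, put $Y=k^*\oplus T$ and $Z=S(Y)$. A *device* is a channel that produces a trace $X$ from $Z$, and its true posterior is $p(z\mid x)$. Masks and measurement noise are part of this channel. The candidate $k^*\oplus\delta$ predicts the value $Z_\delta=S(Y\oplus\delta)$.

A *model* is a positive conditional distribution $r(z\mid x)$. Its centered logits are
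$$\ell(x,z)=\ln r(z\mid x)-\operatorname{avg}_{z'}\ln r(z'\mid x).$$
We assume that $\sigma^2=\mathbb E\operatorname{avg}_z\ell(X,z)^2$ is positive and finite.

Let $L_\delta=\ell(X,Z_\delta)$, so that $\sum_\delta L_\delta=0$. The score vector $(A_\delta)_\delta$ is the sum of $m$ independent copies of $(L_\delta)_\delta$. As in [IUH22], ties count as failures:
$$\mathrm{rank}_m=\#\{\delta:A_\delta\ge A_0\},\qquad \mathrm{SR}_m=\Pr(\mathrm{rank}_m=1).$$
The SR of an imperfect model need not be monotone in $m$. We therefore define the *number of traces* $m^*(s)$ as the least $m$ such that $\mathrm{SR}_{m'}\ge s$ for all $m'\ge m$, or $\infty$ if there is none.

### 2.3 Effective perceived information

Put $a=\mathbb EL_0$ and $\psi(\beta)=\mathbb E\ln\operatorname{avg}_z e^{\beta\ell(X,z)}$. The PI of the model proportional to $r^\beta$ is $\beta a-\psi(\beta)$. The EPI is thus
$$J=\sup_{\beta>0}\,\bigl(\beta a-\psi(\beta)\bigr).\tag{1}$$
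Let $\xi_M(s)=\ln M-(1-s)\ln(M-1)-H_2(s)$, where $H_2$ is the binary entropy. Conjecture 1 of [IUH22] is the inequality
$$\xi_N(\mathrm{SR}_m)\le mJ.\tag{2}$$

### 2.4 Linear potentials

The maximum linear potential of $S$ is
$$\mathrm{LP}(S)=\max_{v\ne0,\,u}\bigl(\operatorname{avg}_y\chi_v(S(y))\chi_u(y)\bigr)^2.$$
Parseval's identity gives $\mathrm{LP}(S)\ge1/N$. We define an analogue for a model.

**Definition 1** (Linear potential of a model). Put
$$c_u=\sigma^{-2}\,\mathbb E\bigl(\operatorname{avg}_y\ell(X,S(y))\chi_u(y)\bigr)^2,\qquad \lambda=\max_uc_u.$$

We have $c_0=0$ and $\sum_uc_u=1$, so $2\le1+1/\lambda\le N$. The value of $\lambda$ does not depend on the temperature. It can be estimated from unlabeled traces with one Walsh–Hadamard transform per trace.

## 3 A sharp SR–EPI inequality at high noise

### 3.1 A Gaussian comparison inequality

For real $M\ge2$ and $I\ge0$, define
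$$F_M(I)=\int\phi(u)\,\Phi\Bigl(u+\sqrt{2IM/(M-1)}\Bigr)^{M-1}du.$$
For integer $M$, this is the probability of correctly decoding one of $M$ vertices of a centered regular simplex, of squared norm $2I$, in standard Gaussian noise. Note that $F_M(0)=1/M$.

We use the entropy form of the geometric Brascamp–Lieb inequality.

**Lemma 1** ([CC09, Proposition 3.3]). *Let $w_i$ be finitely many nonzero vectors with $\sum_iw_iw_i^{\mathsf T}\preceq c\,\mathrm{Id}$. Let $\nu$ be a probability measure with $\mathrm{KL}(\nu\|\gamma)<\infty$, and let $\nu_i$ be its marginal along $w_i/|w_i|$. Then*
$$\sum_i|w_i|^2\,\mathrm{KL}(\nu_i\|\gamma)\le c\,\mathrm{KL}(\nu\|\gamma).$$

The cited statement concerns differential entropy and assumes $\sum_iw_iw_i^{\mathsf T}=c\,\mathrm{Id}$. In that case the Gaussian terms on the two sides cancel. The form above follows by adding vectors to reach equality and discarding their nonnegative terms. See [CDP15] for the functional version.

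**Lemma 2** (Simplex comparison). *Let $(G_\delta)$ be $N$ centered, jointly Gaussian variables of variance one with $\sum_\delta G_\delta=0$. Suppose that their covariance matrix is at most $\frac N{M-1}\mathrm{Id}$, where $M\ge2$. If real numbers $b_\delta$ satisfy $\operatorname{avg}_\delta b_\delta\le\sqrt{2I}$, then*
$$\Pr(G_\delta-G_0\le b_\delta\text{ for all }\delta)\le F_M(I).$$

The proof starts by adding one dimension, a device from the simplex inequalities of Ball and Barthe [Bal91, Bar98]. Mulgund's resolution of the weak simplex conjecture [Mul26] also combines centering with an inequality of Brascamp–Lieb type. It compares a Gaussian vector with the simplex on the same number of points. In Lemma 2, the offsets are arbitrary and the spectrum determines the number of points.

*Proof.* **Step 1: lifting.** Let $\theta=1-1/M$ and $G'_\delta=\sqrt\theta\,G_\delta+g/\sqrt M$, where $g$ is an independent standard normal variable. The covariance matrix $C'$ of $G'$ has unit diagonal. It has eigenvalue $N/M$ on the constant vector, and all its other eigenvalues are at most $N/M$. With $\rho_\delta=C'_{0\delta}$, it follows that
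$$\operatorname{avg}\rho_\delta=1/M,\qquad \operatorname{avg}\rho_\delta^2=(C'^2)_{00}/N\le1/M.$$

The residuals $G'_\delta-\rho_\delta G'_0$ are independent of $G_0'$ and have covariance $C'-\rho\rho^{\mathsf T}$. Represent them as $\langle w_\delta,x\rangle$ with $x\sim\gamma$, and let $\bar w=\operatorname{avg}w_\delta$. Then
$$\sum_\delta w_\delta w_\delta^{\mathsf T}\preceq\frac NM\mathrm{Id},\qquad |w_\delta|\le1,\qquad v:=\operatorname{avg}|w_\delta|^2\ge\theta,$$
and $|\bar w|^2=1/M-1/M^2=\theta^2/(M-1)$.

Given $G'_0=u$, the event of the lemma is the polyhedron
$$\mathcal P=\{x:\langle w_\delta,x\rangle\le t_\delta\text{ for all }\delta\},\qquad t_\delta=\sqrt\theta\,b_\delta+(1-\rho_\delta)u.$$
We have $\operatorname{avg}t_\delta\le\theta t$, where $t=u+\sqrt{2I/\theta}$. It suffices to prove $\gamma(\mathcal P)\le\Phi(t)^{M-1}$ and integrate over $u$.

**Step 2: centering.** Assume $\gamma(\mathcal P)>0$. Let $\mu$ be the mean of $\gamma$ conditioned on $\mathcal P$, and let $\nu$ be this conditional measure translated to have mean zero. Then
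$$-\ln\gamma(\mathcal P)=\tfrac12|\mu|^2+\mathrm{KL}(\nu\|\gamma).\tag{3}$$
Since $\mathcal P$ is convex, it contains $\mu$. Hence every $\tau_\delta=t_\delta-\langle w_\delta,\mu\rangle$ is nonnegative. Writing $y_0=|\mu|/\sqrt{M-1}$, we obtain
$$\operatorname{avg}\tau_\delta\le\theta t+|\bar w||\mu|=\theta(t+y_0).\tag{4}$$

**Step 3: marginals.** Define
$$\Psi(x)=\sup_{y\in\mathbb R}\bigl(-\ln\Phi(x-y)-y^2/2\bigr)\in[0,\infty].$$
This function is convex and nonincreasing, because $-\ln\Phi$ is.

Every mean-zero law on $(-\infty,x]$ has relative entropy at least $\Psi(x)$ with respect to $\gamma$. Indeed, translating it by $-y$ adds $y^2/2$ to its relative entropy, and the translate is supported on a set of Gaussian measure $\Phi(x-y)$.

Apply this to the marginals of $\nu$, omitting indices with $w_\delta=0$. Lemma 1 and Jensen's inequality give
$$\mathrm{KL}(\nu\|\gamma)\ge\frac MN\sum_\delta|w_\delta|^2\,\Psi\Bigl(\frac{\tau_\delta}{|w_\delta|}\Bigr)\ge Mv\,\Psi\Bigl(\frac{\operatorname{avg}|w_\delta|\tau_\delta}{v}\Bigr)\ge(M-1)\Psi(t+y_0).$$
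The last step uses $\tau_\delta\ge0$, $|w_\delta|\le1$, $v\ge\theta$, and (4). By (3),
$$-\ln\gamma(\mathcal P)\ge(M-1)\bigl(y_0^2/2+\Psi(t+y_0)\bigr)\ge-(M-1)\ln\Phi(t).\qquad\square$$

### 3.2 The SR–EPI inequality

**Theorem 1.** *Fix $n$, $\kappa\ge1$, and $\varepsilon>0$. There is $\iota>0$ such that the following holds for every S-box, device, and model with*
$$I(Z;X)\le\iota,\qquad \mathbb E\operatorname{avg}_z\ell(X,z)^4\le\kappa\sigma^4.$$
*For all $m\ge1$ and all real $M$ with $2\le M\le1+1/\lambda$,*
$$\mathrm{SR}_m\le F_M(mJ)+\varepsilon.$$

*Proof.* Suppose that there is a sequence of counterexamples with $I(Z;X)\to0$. Rescale the logits so that $\sigma=1$. After passing to a subsequence, $S$ is fixed, $M$ and $(c_u)$ converge, $mJ$ tends to some $I\in[0,\infty]$, and $m$ is constant or tends to infinity. We may assume $I<\infty$, since otherwise $F_M(mJ)\to1$.

By Pinsker's inequality, the law of $(X,Y)$ approaches the product of its marginals in total variation. Under the product law, the distribution of the score vector is invariant under translations of $\delta$. If $m$ is constant, this gives $\mathrm{SR}_m\le1/N+o(1)\le F_M(0)+o(1)$, a contradiction. Hence $m\to\infty$.

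Under both laws, $\mathbb EL_\delta^4\le N\kappa$. The first two moments under the two laws therefore differ by $o(1)$, which gives
$$\mathbb EL_\delta=o(1),\qquad \mathbb EL_\delta L_{\delta'}=\sum_uc_u\chi_u(\delta\oplus\delta')+o(1).$$
The matrix on the right has eigenvalues $Nc_u\le N/(M-1)$. By Lyapunov's central limit theorem, $G^{(m)}=(A-\mathbb EA)/\sqrt m$ converges in law to a vector as in Lemma 2.

Next, $|\psi'''(\beta)|\le8\,\mathbb E\max_z|\ell(X,z)|^3$ is uniformly bounded. Thus $\psi(\beta)=\beta^2/2+O(\beta^3)$ and $\psi'(\beta)=\beta+O(\beta^2)$. Since $a\to0$ and $\psi$ is convex,
$$J=(1+o(1))\,a_+^2/(2\sigma^2).\tag{5}$$

Put $b_\delta=\sqrt m\,(\mathbb EL_0-\mathbb EL_\delta)$. Success implies $G^{(m)}_\delta-G^{(m)}_0\le b_\delta$ for all $\delta$. By (5),
$$\operatorname{avg}b_\delta=\sqrt m\,a\le\sqrt{2I}+o(1).$$
If some $b_\delta\to-\infty$ along a subsequence, then $\mathrm{SR}_m\to0$ along it, a contradiction. Otherwise all $b_\delta$ are bounded, and we may assume that they converge. The portmanteau theorem for closed sets and Lemma 2 then give $\mathrm{SR}_m\le F_M(mJ)+o(1)$, again a contradiction. $\square$

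**Corollary 1.** *In Theorem 1, if $M$ is an integer and $\mathrm{SR}_m-\varepsilon\ge1/M$, then $\xi_M(\mathrm{SR}_m-\varepsilon)\le mJ$.*

*Proof.* A signal of squared norm $2I$ in standard Gaussian noise carries at most $I$ nats. Fano's inequality for the simplex code gives $\xi_M(F_M(I))\le I$. The function $\xi_M$ is increasing on $[1/M,1]$. $\square$

### 3.3 Tightness

**Proposition 1.** *Fix any S-box, any $I>0$, and $M=2^d$ with $1\le d\le n$. There is a sequence of devices, models, and trace counts with bounded kurtosis and $\lambda\le1/(M-1)$ along which*
$$I(Z;X)\to0,\qquad mJ\to I,\qquad \mathrm{SR}_m\to F_M(I).$$

*Proof.* Let $\mathcal U$ be a subspace of dimension $d$, and let $\zeta\to0$. For $u\ne0$, put $(s_u,w_u)=(\zeta,1)$ if $u\in\mathcal U$, and $(s_u,w_u)=(\sqrt\zeta,\zeta)$ otherwise. Define
$$X_u=s_u\chi_u(Y)+g_u,\qquad \ell(x,S(y))=\sum_{u\ne0}w_ux_u\chi_u(y),$$
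with independent standard normal $g_u$.

The kurtosis is bounded, and $I(Z;X)\le\sum_us_u^2/2\to0$. The largest $c_u$ occurs $M-1$ times, so $\lambda\le1/(M-1)$. We have $a\sim(M-1)\zeta$ and $\sigma^2\to M-1$, so (5) gives $J\sim(M-1)\zeta^2/2$. Take $m=\lceil I/J\rceil$.

The scores are $A_\delta=\sum_{u\neq0}w_uQ_u\chi_u(\delta)$, with independent $Q_u\sim\mathcal N(ms_u,m)$. With probability tending to one, $Q_u>0$ for all $u\notin\mathcal U$. On this event $A_0>A_\delta$ for all nonzero $\delta\in\mathcal U^\perp$. For the other comparisons, the terms with $u\notin\mathcal U$ are negligible, because they are $o(\sqrt m)$ in probability.

Add an independent $Q_0\sim\mathcal N(m\zeta,m)$ to every score. Across the $M$ cosets of $\mathcal U^\perp$, the variables $(mM)^{-1/2}\sum_{u\in\mathcal U}Q_u\chi_u(\delta)$ are independent Gaussians of variance one. The zero coset has mean $\zeta\sqrt{mM}\to\sqrt{2IM/(M-1)}$, and the others have mean zero. The claim follows. $\square$

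## 4 EPI as the rate of key recovery

### 4.1 Assumptions

We now drop the high-noise assumption. Throughout this section, $n\ge3$, $J>0$, the logits are bounded, and the supremum in (1) is attained. We rescale $\ell$ so that it is attained at $\beta=1$, and call these the *calibrated* logits. Define
$$i_\beta(x,z)=\beta\ell(x,z)-\ln\operatorname{avg}_{z'}e^{\beta\ell(x,z')},\qquad q_\beta=e^{i_\beta},\qquad f_\beta=q_\beta-1.$$
Then $\operatorname{avg}_zf_\beta(x,z)=0$. Also $\mathbb E\,i_\beta(X,Z)\le J$, with equality at $\beta=1$.

**Definition 2** (Regularity). A device–model pair is *$B$-regular*, where $B\ge1$, if for all $\beta\in[1,2]$,
$$\psi''(\beta)\ge J/B,\qquad \mathbb E\operatorname{avg}_z(q_\beta i_\beta^2)(X,z)\le BJ,\qquad \mathbb E\,i_\beta(X,Z)^2\le BJ.$$

These conditions say that the variances of the scores are of the order of $J$. They imply $J\le B$. They also imply $\psi''\le BJ$ on $[1,2]$, because $\beta^2\psi''(\beta)$ is the expected variance of $i_\beta$ under the weights $q_\beta/N$.

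**Proposition 2.** *If the calibrated logits satisfy $|\ell|\le b$ and the device satisfies $Np(z\mid x)\le b$, then the pair is $B$-regular with $B$ depending only on $b$.*

*Proof.* For $\beta\in[0,2]$ we have $e^{-4b}\le q_\beta\le e^{4b}$, so $\psi''(\beta)=\Theta(\sigma^2)$. Hence $J=\int_0^1\beta\psi''(\beta)\,d\beta=\Theta(\sigma^2)$. Moreover $0\le\ln\operatorname{avg}e^{\beta\ell}=O(\operatorname{avg}\ell^2)$, so $\mathbb E\operatorname{avg}i_\beta^2=O(\sigma^2)$. The two second moments in Definition 2 are versions of this quantity with bounded weights. $\square$

We measure the size of a function $h(x,z)$ by either the supremum norm $\|h\|_\infty$ or the spectral norm
$$\|h\|_1=\sum_v\sup_x\bigl|\operatorname{avg}_zh(x,z)\chi_v(z)\bigr|.$$
Both norms are submultiplicative and bound $|h|$ pointwise. For either choice, put
$$W=\|\ell\|,\qquad \Gamma=16e^{4W}(1+W^2/J),\qquad R=\sqrt n+\ln\Gamma.$$

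All error terms below are $O(R)$. We have $R=o(n)$ whenever $W=o(n)$ and $W^2/J=2^{o(n)}$. This places no lower bound on $J$, since calibrated logits may shrink like $\sqrt J$.

For $\beta\in[1,2]$ we have $\|i_\beta\|\le4W$. Expanding in power series and omitting the subscript gives
$$\|f\|\le\Gamma\sqrt J,\qquad \max\bigl(\|i\|^2,\ \|f-i\|,\ \|qi-f\|,\ \|qi^2\|\bigr)\le\Gamma J.\tag{6}$$

### 4.2 Lower bound from nonlinearity

The following property replaces the independence of a random codebook.

**Definition 3** (Mixing). For a given pair and norm, $S$ is *$\Lambda$-mixing* if the following hold at every $\beta=1+2^{-j}$ with $0\le j\le n$, and for each $h\in\{f,\ qi-f,\ qi^2\}$:
$$\operatorname{avg}_\delta\bigl(\mathbb Eh(X,Z_\delta)-\mathbb E\operatorname{avg}_zh(X,z)\bigr)^2\le\Lambda\|h\|^2,\tag{7}$$
$$\operatorname{avg}_{\delta,\delta'}\bigl(\mathbb Ef(X,Z_\delta)f(X,Z_{\delta'})\bigr)^2\le\Lambda\|f\|^4.\tag{8}$$

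**Lemma 3.** *In the spectral norm, every S-box is $\mathrm{LP}(S)$-mixing, for every device and model.*

*Proof.* Let $h^\circ=h-\operatorname{avg}_zh$ and $w\in\mathbb R^N$. Expanding $h^\circ$ in characters of $z$ gives
$$\Bigl|\sum_\delta w_\delta h^\circ(X,Z_\delta)\Bigr|\le\sum_{v\ne0}\sup_x\bigl|\operatorname{avg}_zh(x,z)\chi_v(z)\bigr|\cdot\Bigl|\sum_\delta w_\delta\chi_v(S(Y\oplus\delta))\Bigr|.$$
The last factor depends only on the uniform variable $Y$. By Parseval's identity, its mean square is at most $N\,\mathrm{LP}(S)|w|^2$.

Let $\Sigma$ be the second-moment matrix of $(h^\circ(X,Z_\delta))_\delta$. Minkowski's inequality gives $\|\Sigma\|_{\mathrm{op}}\le N\,\mathrm{LP}(S)\|h\|_1^2$. The mean vector $\mu$ satisfies $\mu\mu^{\mathsf T}\preceq\Sigma$, which proves (7). For $h=f$ we have $h^\circ=f$ and $\operatorname{tr}\Sigma\le N\|f\|_1^2$. Then $\operatorname{tr}\Sigma^2\le\|\Sigma\|_{\mathrm{op}}\operatorname{tr}\Sigma$ proves (8). $\square$

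**Lemma 4** (Many wrong keys survive). *For $B\ge1$ and $\varepsilon\in(0,1)$, there is $C=C(B,\varepsilon)$ with the following property, in either norm. Suppose that the pair is $B$-regular, that $S$ is $\Lambda$-mixing with $\Lambda\ge1/N$, and that*
$$C\le mJ\le\ln(1/\Lambda)-CR.$$
*Then $\mathrm{SR}_m\le\varepsilon$. If also $\mathbb EL_\delta\le\mathbb EL_0$ for all $\delta$, then with probability at least $1-\varepsilon$,*
$$\ln\mathrm{rank}_m\ge\ln N-mJ-CR.$$

*Proof.* We apply the truncated second-moment method at a value of $\beta$ slightly above one. See Appendix A. $\square$

**Theorem 2.** *Consider any S-box and any $B$-regular pair, with $R$ defined by the spectral norm. For $\varepsilon\in(0,1)$ and $C=C(B,\varepsilon)$,*
$$\mathrm{SR}_m\le\varepsilon\quad\text{whenever}\quad C\le mJ\le\ln\frac1{\mathrm{LP}(S)}-CR.$$
*Consequently, for $s\in(0,1)$ and some $C'=C'(B,s)$,*
$$m^*(s)\,J\ge\ln\frac1{\mathrm{LP}(S)}-C'R.$$

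*Proof.* The first claim combines Lemmas 3 and 4. For the second, take $\varepsilon=s/2$ and put $t_0=\ln(1/\mathrm{LP}(S))-CR$. If $t_0<C+B$, the claim is trivial for large $C'$. Otherwise $m=\lfloor t_0/J\rfloor$ satisfies $C\le mJ\le t_0$, because $J\le B$. Thus $\mathrm{SR}_m<s$, and $m^*(s)\ge m+1>t_0/J$. $\square$

### 4.3 The matching upper bound

To guarantee success, we must exclude wrong keys that systematically score well, known as ghost peaks. The condition we need is
$$\mathbb Ef_1(X,Z_\delta)\le\frac J{2\sqrt n}\qquad\text{for all }\delta\ne0.\tag{9}$$

**Lemma 5.** *Let a $B$-regular pair satisfy (9). Then $\mathbb EL_\delta\le\mathbb EL_0$ for all $\delta$. For $\varepsilon\in(0,1)$, there is $C=C(B,\varepsilon)$ such that, for every $m$,*
$$\Pr\bigl(\ln\mathrm{rank}_m\le(\ln N-mJ)_++C\sqrt n\bigr)\ge1-\varepsilon.$$
*Moreover, $\mathrm{SR}_m\ge1-\varepsilon$ whenever $mJ\ge\ln N+C\sqrt n$.*

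*Proof.* Since $i_1\le f_1$, we have $\mathbb E\,i_1(X,Z_\delta)<J=\mathbb E\,i_1(X,Z)$ for $\delta\ne0$. This proves the first claim.

Let $t=mJ$. The sums $\tilde A_\delta=\sum_ji_1(X_j,Z_{\delta,j})$ rank the keys in the same order as $A_\delta$. By Chebyshev's inequality, $\tilde A_0\ge t-\sqrt{2Bt/\varepsilon}$ with probability at least $1-\varepsilon/2$.

By (9), $\mathbb Ee^{\tilde A_\delta}\le e^{t/(2\sqrt n)}$ for $\delta\ne0$. Apply Markov's inequality to $\sum_{\delta\ne0}e^{\tilde A_\delta}$. With probability at least $1-\varepsilon$,
$$\mathrm{rank}_m-1\le\frac{2N}\varepsilon\exp\Bigl(-t+\frac t{2\sqrt n}+\sqrt{2Bt/\varepsilon}\Bigr).$$

The right side decreases in $t$ for $t\ge2B/\varepsilon$. It is below one at $t_1=\ln N+C_1\sqrt n$ for a large $C_1(B,\varepsilon)$. For $t\le t_1$, it is at most $Ne^{-t+O(\sqrt n)}$. The remaining claims follow. $\square$

We verify (9) in two settings.

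**(I) Inversion.** The S-box is inversion in $\mathbb F_{2^n}$, with $0\mapsto0$, followed by an affine bijection. The quantities $\Gamma$ and $R$ use the spectral norm. The device satisfies
$$\omega:=\mathbb E\sum_{v\ne0}\bigl|\mathbb E[\chi_v(Z)\mid X]\bigr|\le\frac{\sqrt{NJ}}{10\,\Gamma\sqrt n}.$$

**(II) Random S-box.** The device and model are fixed, and $S$ is then drawn uniformly from all permutations. The quantities $\Gamma$ and $R$ use the supremum norm, so the model needs no algebraic structure. The device satisfies
$$\tau:=\max_z d_{\mathrm{TV}}(P_{X\mid Z=z},P_X)\le\frac{\sqrt{NJ}}{72\,\Gamma n}.$$

When $\Gamma=2^{o(n)}$, both conditions allow the amplitude of the leakage to exceed $\sqrt J$ by a factor $2^{n/2-o(n)}$. The model may thus capture an exponentially small fraction of the available information.

**Lemma 6.** *In setting (I), $\mathrm{LP}(S)\le9/N$ and (9) holds. In setting (II), with probability $1-O(e^{-\sqrt n})$, the S-box is $(e^{2\sqrt n}/N)$-mixing and (9) holds. The implied constant is absolute.*

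*Proof.* See Appendix B. $\square$

**Theorem 3** (Exact rate). *Consider a $B$-regular pair in setting (I) or (II). In setting (II), exclude a fraction $O(e^{-\sqrt n})$ of the S-boxes. For $s,\varepsilon\in(0,1)$, there is $C=C(B,s,\varepsilon)$ such that*
$$\bigl|m^*(s)\,J-\ln N\bigr|\le CR,$$
*and, for every $m$ with $mJ\ge C$,*
$$\Pr\Bigl(\bigl|\ln\mathrm{rank}_m-(\ln N-mJ)_+\bigr|\le CR\Bigr)\ge1-\varepsilon.$$
*In particular, if $B$ is fixed and $\ln\Gamma=o(n)$, then $m^*(s)=(1+o(1))\ln N/J$.*

*Proof.* By Lemmas 3 and 6, condition (9) holds and $S$ is $\Lambda$-mixing with $\ln N-3\sqrt n\le\ln(1/\Lambda)\le\ln N$. Lemma 5 and $J\le B$ give both upper bounds. The lower bound on $m^*(s)$ follows from Lemma 4, exactly as in the proof of Theorem 2.

For the lower bound on the rank, Lemma 5 supplies the hypothesis $\mathbb EL_\delta\le\mathbb EL_0$. Lemma 4 then covers every $m$ in its range. Beyond that range, $(\ln N-mJ)_+=O(R)$, and the bound follows from $\mathrm{rank}_m\ge1$. Using $\varepsilon/2$ in the two rank estimates completes the proof. $\square$

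## 5 Consequences for evaluation

### 5.1 AES key bytes at high noise

Table 1 lists the value of $mJ$ that Theorem 1 requires for 90% success in the high-noise limit.

**Table 1:** Numerical solutions of $F_M(I)=0.9$.

| $M$ | 2 | 16 | 65 | 256 |
|---|---|---|---|---|
| Applies when $\lambda\le$ | $1$ | $1/15$ | $1/64$ | $1/255$ |
| $I$ (bits) | 1.2 | 6.9 | 10.0 | 12.7 |

For $n=8$, Inequality (2) requires $\xi_{256}(0.9)\approx6.7$ bits. At high noise and bounded kurtosis, this requirement is valid for every device once $\lambda\le1/15$. An evaluator can check that condition from the model's outputs.

For instance, the AES S-box has $\mathrm{LP}(S)=1/64$. A model of a single output bit therefore falls under the column $M=65$. On the other hand, Proposition 1 with $M=2$ shows that (2) is false for unrestricted models, even with the AES S-box.

### 5.2 Comparison with mutual information and LPI

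Let $X\in\{\pm1\}$ leak one output bit:
$$\Pr(X=x\mid Z=z)=\tfrac12\bigl(1+\zeta x(-1)^{z_1}\bigr),\qquad 0<\zeta\le\tfrac12.$$
Suppose that the attacker wrongly uses a Hamming-weight model, with logits $b\,x\sum_{j}(-1)^{z_j}$. The PI is $b\zeta-n\ln\cosh b$, so calibration gives $\tanh b=\zeta/n$. Hence
$$J=\Theta(\zeta^2/n),\qquad W=\Theta(\zeta),\qquad \Gamma=O(n),\qquad \omega=\zeta.$$

Proposition 2 gives regularity with an absolute constant. With the inversion S-box, setting (I) applies for large $n$, uniformly in $\zeta$. Theorem 3 yields
$$m^*(s)=\bigl(1+O(n^{-1/2})\bigr)\frac{\ln N}{J}=\Theta(n^2/\zeta^2).$$

The model's output determines $X$, so its LPI equals $I(Z;X)=\Theta(\zeta^2)$. Using this value in the inequalities of [dCGRP19, IUH25] gives a lower bound of only $\Theta(n/\zeta^2)$ traces.

### 5.3 Model comparison

Suppose that two models satisfy the hypotheses of Theorem 3 with fixed $B$ and $\ln\Gamma=o(n)$. Then
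$$m_1^*(s)/m_2^*(s)=(1+o(1))\,J_2/J_1.$$
Choosing the model with the larger EPI is therefore asymptotically optimal, even when neither model approximates the true distribution.

## 6 Conclusion

Under variance, norm, and leakage bounds, EPI is the asymptotic rate at which a profiled attack reduces the logarithm of the key rank, for the inversion S-box and for almost all S-boxes. At a fixed key size, high noise, and bounded kurtosis, the conjectured SR–EPI inequality holds with an effective number of keys given by the model's Walsh spectrum. The underlying simplex bound is tight at powers of two.

Two questions remain. The first is to find a two-sided bound with useful constants at $n=8$ and moderate noise. The second is empirical: we have not measured $\lambda$, $B$, or $\Gamma$ for trained networks.

## Appendix A: Formal proof of Lemma 4

Put $\alpha=\varepsilon/100$ and $H=8\sqrt{B^3/\alpha}$. The constant $C$ is taken large in terms of $B$ and $\varepsilon$. Write $t=mJ$. The hypotheses give $C\le t\le n$ and $\Lambda e^t\le e^{-CR}$.

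**Step 1: choice of temperature.** Let $D(\beta)=\mathbb E\operatorname{avg}_zq_\beta i_\beta=\beta\psi'(\beta)-\psi(\beta)$. Calibration means $\psi'(1)=a$, so $D(1)=J$. Also $D'(\beta)=\beta\psi''(\beta)$ lies in $[J/B,\,2BJ]$ for $\beta\in[1,2]$.

Choose $\eta=2^{-j}\in[H/\sqrt t,\,2H/\sqrt t)$. For large $C$, we have $n^{-1/2}\le\eta\le1/(2B)$, so $0\le j\le n$. Fix $\beta=1+\eta$ and omit it from the notation. Put $\Delta=D-J$ and $\rho=\Delta/(100J)$. Then
$$\Delta\le J,\qquad \frac{H\sqrt t}B\le m\Delta\le4HB\sqrt t,\qquad \frac1{100B\sqrt n}\le\rho\le\frac1{100}.\tag{10}$$

The sums $\tilde A_\delta=\sum_ji(X_j,Z_{\delta,j})$ rank the keys in the same order as $A_\delta$. Set $\vartheta=t+m\Delta/4$. Since $\mathbb E\tilde A_0\le t$ and $\operatorname{Var}\tilde A_0\le Bt$,
$$\Pr(\tilde A_0\ge\vartheta)\le16B^3/H^2\le\alpha.\tag{11}$$

Define
$$e_\delta=\mathbb Ef(X,Z_\delta),\qquad d_\delta=\mathbb E(qi-f)(X,Z_\delta),\qquad v_\delta=\mathbb E(qi^2)(X,Z_\delta).$$
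Their averages over $\delta$ are $0$, $D$, and at most $BJ$, respectively.

**Step 2: a large ghost peak.** Suppose that $e_\delta>3\Gamma J$ for some $\delta$. By (6), $\mathbb E\,i(X,Z_\delta)\ge2\Gamma J>J$. Hence $\delta\ne0$ and $\mathbb EL_\delta>\mathbb EL_0$, so only the SR claim is at issue.

The sum $\tilde A_\delta$ has mean at least $2\Gamma t$ and variance at most $\Gamma t$, while $\vartheta\le\Gamma t$. Thus $\Pr(\tilde A_\delta<\vartheta)\le1/t$. Together with (11), this gives $\mathrm{SR}_m\le\alpha+1/C\le\varepsilon$.

From now on, assume $e_\delta\le3\Gamma J$ for all $\delta$.

**Step 3: typical wrong keys.** Since $\operatorname{avg}e_\delta=0$, the fraction of $\delta$ with $e_\delta\ge-\rho J$ is at least $\rho/(3\Gamma+\rho)\ge\rho/(4\Gamma)$. Let $\mathcal G$ consist of those $\delta$ that also satisfy
$$\delta\ne0,\qquad |e_\delta|\le\rho,\qquad |d_\delta-D|\le\rho J,\qquad v_\delta\le2BJ.$$
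By (6), (7), and Chebyshev's inequality, these four conditions exclude a fraction at most
$$\frac1N+\Lambda\Gamma^2\Bigl(\frac J{\rho^2}+\frac1{\rho^2}+\frac1{B^2}\Bigr)\le\frac{4B\Lambda\Gamma^2}{\rho^2}.$$
Since $\Lambda\le e^{-CR}$, it follows from (10) that, for large $C$,
$$g:=|\mathcal G|/N\ge\rho/(8\Gamma).\tag{12}$$

**Step 4: first moment.** For $\delta\in\mathcal G$, tilt the law of each observation by the density $q(X,Z_\delta)/(1+e_\delta)$. The likelihood ratio of $m$ observations is $V_\delta=e^{\tilde A_\delta}/(1+e_\delta)^m$.

Under the tilted law, $i(X,Z_\delta)$ has mean $\mu_\delta=(d_\delta+e_\delta)/(1+e_\delta)$ and variance at most $4BJ$. Since $J\le D\le2J$, the definition of $\mathcal G$ gives
$$D-3\rho J\le\frac{d_\delta}{1+e_\delta}\le D+6\rho J,\qquad -2\rho J\le\frac{e_\delta}{1+e_\delta}\le\ln(1+e_\delta).$$
Consequently $\mu_\delta\ge J+\Delta/2$ and $\mu_\delta-\ln(1+e_\delta)\le J+3\Delta/2$.

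Let $E_\delta$ be the event $|\tilde A_\delta-m\mu_\delta|\le m\Delta/4$. On this event,
$$\tilde A_\delta\ge\vartheta,\qquad V_\delta\le e^{t+2m\Delta}.\tag{13}$$
Chebyshev's inequality under the tilted law gives $\mathbb E[V_\delta\mathbb 1_{E_\delta}]\ge1-64B^3/H^2=1-\alpha$. Therefore
$$U=\operatorname{avg}_{\delta\in\mathcal G}V_\delta\mathbb 1_{E_\delta}$$
satisfies $\mathbb EU\ge1-\alpha$.

**Step 5: second moment.** Let $K_{\delta\delta'}=\operatorname{Cov}(f(X,Z_\delta),f(X,Z_{\delta'}))$. By independence of the observations,
$$\mathbb EV_\delta V_{\delta'}=\Bigl(1+\frac{K_{\delta\delta'}}{(1+e_\delta)(1+e_{\delta'})}\Bigr)^m.$$
For $\delta,\delta'\in\mathcal G$, this is at most $e^\alpha$ if $K_{\delta\delta'}\le\alpha/(2m)$.

The matrix $K$ lies between zero and the second-moment matrix in the semidefinite order, so its Frobenius norm is no larger. By (6) and (8), the fraction of all $N^2$ pairs with $K_{\delta\delta'}>\alpha/(2m)$ is at most $4\Lambda\Gamma^4t^2/\alpha^2$.

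For such a pair in $\mathcal G$, the bound (13) and $\mathbb EV_{\delta'}=1$ give $\mathbb E[V_\delta\mathbb 1_{E_\delta}V_{\delta'}]\le e^{t+2m\Delta}$. Hence
$$\mathbb EU^2\le e^\alpha+\frac{4\Gamma^4t^2}{g^2\alpha^2}\,\Lambda e^{t+2m\Delta}\le e^\alpha+\alpha.$$
The last inequality holds for large $C$. Indeed, $\Lambda e^t\le e^{-CR}$, and all other factors are $e^{O(R)}$ by (10) and (12).

**Step 6: conclusion.** We obtain $\operatorname{Var}U\le e^\alpha+\alpha-(1-\alpha)^2\le5\alpha$, so $\Pr(U<1/2)\le80\alpha$. When $U\ge1/2$, (13) shows that at least
$$\tfrac12\,gN\,e^{-t-2m\Delta}\ge Ne^{-t-CR}$$
wrong keys satisfy $\tilde A_\delta\ge\vartheta$. In particular, there is at least one. By (11), with probability at least $1-81\alpha\ge1-\varepsilon$, this happens and all these keys outrank the correct key. Both claims follow. $\square$

## Appendix B: Formal proof of Lemma 6

**Setting (I).** We use Weil's bound for Kloosterman sums [LN97, Theorem 5.45]: for $b\ne0$ and any $c$ in $\mathbb F_{2^n}$,
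$$\Bigl|\sum_{y\ne0}(-1)^{\operatorname{Tr}(b/y+cy)}\Bigr|\le2\sqrt N.$$
For $v\ne0$, the function $\chi_v(S(y))$ equals $\pm(-1)^{\operatorname{Tr}(b/y)}$ for some $b\ne0$. Thus $\mathrm{LP}(S)\le(2\sqrt N+1)^2/N^2\le9/N$.

For $\delta\ne0$, the substitution $w=y/(y+\delta)$ maps $\mathbb F_{2^n}\setminus\{0,\delta\}$ bijectively onto $\mathbb F_{2^n}\setminus\{0,1\}$. It gives
$$\frac by+\frac c{y+\delta}=\frac{b/w+cw+b+c}\delta.$$
Accounting for the three omitted terms, we obtain, for $v,v'\ne0$,
$$\bigl|\operatorname{avg}_y\chi_v(S(y))\chi_{v'}(S(y\oplus\delta))\bigr|\le\frac{2\sqrt N+3}N\le\frac5{\sqrt N}.$$

Now write
$$\mathbb Ef_1(X,Z_\delta)=\mathbb E\operatorname{avg}_y\,Np(S(y)\mid X)\,f_1(X,S(y\oplus\delta)).$$
Expand both factors in characters of $z$. The coefficients of $Np(\cdot\mid X)$ are $\mathbb E[\chi_v(Z)\mid X]$. All terms involving a trivial character vanish, because $f_1$ is centered. By (6) and the bound on $\omega$,
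$$|\mathbb Ef_1(X,Z_\delta)|\le\frac{5\,\omega\,\Gamma\sqrt J}{\sqrt N}\le\frac J{2\sqrt n}.$$

**Setting (II): mixing.** Let $P(z,z',z'')$ satisfy $|P|\le c$ and sum to zero over its last argument. For distinct nonzero $\delta,\delta'$, we claim that
$$\mathbb E_S\bigl(\operatorname{avg}_yP(S(y),S(y\oplus\delta),S(y\oplus\delta'))\bigr)^2\le\Bigl(\frac4N+\frac5{N-5}\Bigr)c^2.\tag{14}$$

Expand the square as an average over $y,y'$. The six inputs to $S$ are distinct unless $y\oplus y'\in\{0,\delta,\delta',\delta\oplus\delta'\}$. When they are distinct, condition on all their images except the last. That image is uniform on the remaining $N-5$ values, so the conditional mean of the second factor has absolute value at most $5c/(N-5)$. This proves (14).

For (8), apply (14) to $P=\mathbb E[f(X,z')f(X,z'')\mid Z=z]$. For (7), apply it to $P=\mathbb E[h^\circ(X,z'')\mid Z=z]$, where $h^\circ=h-\operatorname{avg}_zh$. Neither function depends on $S$.

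Degenerate offsets form a fraction at most $3/N$. The left sides of (7) and (8) therefore have expectations $O(\|h\|_\infty^2/N)$ and $O(\|f\|_\infty^4/N)$. Markov's inequality and a union bound over the $4(n+1)$ conditions show that $S$ is $(e^{2\sqrt n}/N)$-mixing, except with probability $O(ne^{-2\sqrt n})$.

**Setting (II): ghost peaks.** Let
$$P(z,z')=\mathbb E[f_1(X,z')\mid Z=z]-\mathbb Ef_1(X,z').$$
By (6), $|P|\le c:=2\tau\Gamma\sqrt J$. Both terms sum to zero over $z'$. Hence, for $\delta\ne0$,
$$e_\delta(S):=\mathbb Ef_1(X,Z_\delta)=\operatorname{avg}_yP(S(y),S(y\oplus\delta)),\qquad \mathbb E_S\,e_\delta\le\frac c{N-1}.$$

We use Maurey's inequality [Mau79]. If exchanging two values of a uniform permutation changes a function by at most $b$, then the function exceeds its mean by more than $x$ with probability at most $\exp(-x^2/(2Nb^2))$.

An exchange affects at most four terms of $e_\delta$, so we can take $b=8c/N$. The choice $x=16c\sqrt{n/N}$ gives probability at most $e^{-2n}$. By a union bound, except with probability $e^{-n}$, every $\delta\ne0$ satisfies
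$$e_\delta\le18c\sqrt{n/N}=36\,\tau\,\Gamma\sqrt{Jn/N}\le\frac J{2\sqrt n}.$$
This is (9). The total failure probability is $O(e^{-\sqrt n})$. $\square$
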